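# Dispensable Causes

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal models with different graphs can respond identically to experiments. We ask which sets of graphs can be tied in this way. The setting is finite acyclic models with unrestricted unobserved confounding, no faithfulness assumption and no bound on the number of values of a variable. The experiments are all interventions, surgical or soft, that replace the value a variable would have taken by a function of that value. We prove that a nonempty set of graphs is the set of all graphs able to reproduce the experiments on some model if and only if it is closed under adding arrows and under one further operation, *splicing*. Whether the success of several graphs guarantees that of another is decidable in polynomial time. For surgical interventions alone, splicing is invalid in general, but the same criterion holds among graphs whose arrows all run from treatments to outcomes. With three auxiliary variables, either kind of experiment can impose any satisfiable monotone condition on the arrows among the remaining variables.

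## 1. Introduction

For Woodward (2003), an arrow in a causal graph is a claim about what would happen under interventions. Eberhardt (2014) put pressure on this idea with two confounded models over binary variables. One is a chain $x\to y\to z$, the other a triangle that adds $x\to z$, and no surgical intervention on the observed variables tells them apart. One reply he considers is that an arrow which the experiments do not need should be left out.

This reply presupposes that leaving out the unneeded arrows leads to a definite graph. In his example it does. In general, two arrows may each be dispensable although one of them has to stay. What the experiments determine is then a *set* of graphs.

In this article we determine exactly which sets occur, for finite acyclic models with unrestricted confounding and for a class of interventions that includes the surgical ones. Apart from the permission to add arrows, they obey a single law, which combines two adequate graphs into a third. We then examine how much of this survives when only surgical interventions are allowed. The proofs are in the appendices.

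## 2. Models and Interventions

Let $V$ be a set of $n$ observed variables. Each $j\in V$ has a finite set of values $X_j$, and $X=\prod_j X_j$. A *graph* is a directed acyclic graph on $V$. We write $\mathrm{pa}_G(j)$ and $\mathrm{ch}_G(j)$ for parents and children, and $\mathrm{ch}_G(E)$ for the set of all children of members of $E$.

A *model over $G$* consists of an unobserved random variable $u$ with finitely many values, together with functions $f_j(s,u)\in X_j$ that depend on $s\in X$ only through the parents of $j$. We call $f_j(s,u)$ the *natural value* of $j$. The variable $u$ may be a vector and may influence every observed variable, so it covers both noise and confounding. A model over $G$ is also a model over every graph containing $G$.

On Woodward's definition, $i$ is a *direct cause* of $j$ relative to $V$ when manipulating $i$ can change the distribution of $j$ while the rest of $V$ is held fixed. In our notation, the distribution of $f_j(s,u)$ has to depend on $s_i$.

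Eberhardt points out that it is often unclear what it means to perform the same soft intervention on two different models. His example of adding a fixed sum to everyone's income escapes this difficulty, because it can be carried out in ignorance of the causes of income. We admit all interventions of that kind.

**Definition 1 (Blind Intervention)** *A blind intervention is a family of maps $\phi_j:X_j\to X_j$. Its outcome is the unique solution $s$ of the equations $s_j=\phi_j(f_j(s,u))$, $j\in V$. It is surgical if every $\phi_j$ is either constant or the identity. It is a shift if every $\phi_j$ adds a constant $c_j$, the values being numbered modulo $|X_j|$.*

Passive observation counts as surgical. Two models *agree* under an intervention if its outcome has the same distribution in both. Everything that blind interventions reveal is contained in the *response table*

$$Q(a\mid s)=p\big(f(s,u)=a\big),\qquad a,s\in X.$$

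**Lemma 1** *For two models with the same value sets, the following are equivalent: they agree under all blind interventions; they agree under all shifts; they have the same response table. If the observed variables are binary, these conditions are also equivalent to agreement under all surgical interventions.*

We claim no novelty for this lemma. Interventions that depend on natural values are treated by Richardson and Robins (2013), and $Q$ is what Ansanelli et al. (2024) obtain from their "Observe&Do" scheme.

The lemma shows that no blind intervention separates Eberhardt's triangle from his chain. The soft intervention with which he separates them acts differently according to the value of an unobserved cause of $y$.

**Definition 2 (Fit)** *A graph $G$ fits a model $M$ if some model over $G$ agrees with $M$ under all blind interventions. It fits surgically if some model over $G$ agrees with $M$ under all surgical interventions. The set of graphs that fit $M$ is $\mathcal F(M)$.*

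## 3. Dispensable Arrows

A direct cause in Woodward's sense is an arrow of every fitting graph. In Eberhardt's example both arrows of the chain pass Woodward's test, so the chain is the least graph that fits. But let $x$ and $u$ be independent fair coins, and compare

$$y=u\oplus x,\quad z=u\qquad\text{with}\qquad y=u,\quad z=u\oplus x.$$

The response tables coincide. The single arrow $x\to y$ fits, and so does the single arrow $x\to z$. The empty graph does not, since $x$ controls $y\oplus z$.

This example is essentially the "jamming" model studied by Vilasini and Colbeck (2022). Bongers et al. (2021) also observe that interventional equivalence does not preserve the graph, and Grothus and Vilasini (2024) study what can be inferred from effects on sets of variables.

The phenomenon can involve almost the whole graph. Take binary variables $1,\dots,n$ with $n\ge3$. Let $u$ select a triple $i<j<k$ uniformly, and let the natural values be uniform subject to $a_j\oplus a_k=s_i$. Each natural value is a fair coin whatever $s$ is, so Woodward's test finds no direct causes. Each triple can be served by either $i\to j$ or $i\to k$, so every arrow is missing from some fitting graph. However, for $j<k$,

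$$\mathbb E\big[(-1)^{a_j+a_k}\mid s\big]=\binom n3^{-1}\sum_{i<j}(-1)^{s_i}.$$

A fitting graph must therefore make $i$ a parent of all but at most one of the later variables. Although every arrow is dispensable, every fitting graph has at least $\binom{n-1}2$ arrows, out of a maximum of $\binom n2$.

*Which sets of graphs, then, can be the set of all graphs that fit a model?*

## 4. Splicing

One might guess that any nonempty set closed under adding arrows can occur. This is wrong, because two explanations of the same experiments can be made to divide the work between them.

**Definition 3 (Splice)** *Let $G$ and $G'$ be graphs, and let $E\subseteq V$ be such that $D=\mathrm{ch}_{G'}(E)$ is contained in $E$. The splice of $G$ with $G'$ along $E$ is the graph $F$ with*

$$\mathrm{ch}_F(i)=\begin{cases}\mathrm{ch}_{G'}(i)&\text{if } i\in E,\\ \mathrm{ch}_G(i)\cup D&\text{if } i\notin E.\end{cases}$$

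The splice is acyclic. It coincides with $G'$ on $E$ and with $G$ on the complement, and no arrow leaves $E$.

**Lemma 2** *If $G$ and $G'$ fit a model, so does every splice of $G$ with $G'$.*

The idea is that $G'$ certifies that the settings of $E$ do not affect the distribution of the natural values outside $D$. Those values can be produced by the first model with $E$ held constant. The second model then supplies $D$, conditionally on what the first has produced. Conditional sampling of this sort is familiar from the study of channels that signal in one direction only (see Eggeling et al. (2002) for the quantum version).

For an example, add a variable $w$ to the chain $x\to y\to z$. Let $G$ be the chain together with $y\to w$, and let $G'$ be the chain together with $x\to w$. Their splice along $\{y,z,w\}$ is Eberhardt's triangle, with $w$ isolated. So whenever $G$ and $G'$ both fit, the triangle fits too, although neither of them contains $x\to z$. We will see that the chain, which is their common part, need not fit.

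## 5. Completeness

Our main result is that there are no further laws.

**Theorem 1** *A set $\mathcal F$ of graphs on $V$ equals $\mathcal F(M)$ for some model $M$, with some finite value sets, if and only if it is nonempty, contains every graph that contains one of its members, and is closed under splicing.*

Behind this theorem is a test for when the fit of some graphs guarantees the fit of another. Fix a nonempty set of graphs $\mathcal G$ and a graph $H$. We say that $\mathcal G$ *entails* $H$ if $H$ fits every model, with any finite value sets, that all members of $\mathcal G$ fit.

**Definition 4 (Knot)** *Let $K\subseteq V$. A graph $G$ releases a nonempty set $E\subseteq K$ from $K$ if*

$$\mathrm{ch}_G(i)\subseteq\mathrm{ch}_H(k)\qquad\text{for all } i\in E \text{ and all } k\in\{i\}\cup(K\setminus E).\tag{1}$$

*A knot for $(\mathcal G,H)$ is a nonempty set $K$ from which no member of $\mathcal G$ releases any set.*

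**Theorem 2** *The following are equivalent.*

*(a) $\mathcal G$ entails $H$.*

*(b) $H$ contains a graph obtained from members of $\mathcal G$ by at most $n-1$ splices.*

*(c) There is no knot for $(\mathcal G,H)$.*

*Either the splices or a knot can be found in time polynomial in $n$ and $|\mathcal G|$.*

In the example of Section 4, let $H$ be the chain. Then $\{x,y\}$ is a knot. Indeed, $G$ cannot release a set containing $y$, because of $y\to w$. Nor can it release $\{x\}$, because $\mathrm{ch}_G(x)=\{y\}$ is not contained in $\mathrm{ch}_H(y)=\{z\}$. The argument for $G'$ is the same with the roles of $x$ and $y$ exchanged.

The closest earlier result that we know is due to Ansanelli et al. (2024). They determine when one causal structure can reproduce all the experimental data of another. Unlike us, they also allow restrictions on the confounding. With unrestricted confounding their criterion is inclusion of arrows, which is the case $|\mathcal G|=1$ of Theorem 2. The new content lies in the case of several graphs, where we have to construct a single table that all of them reproduce exactly and $H$ does not.

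The construction divides the setting of each variable in a knot into random shares, one for each member of $\mathcal G$. Each member can explain the data by moving only its own shares. The difficulty is that $H$ might imitate one member for one variable and another member for the next. We restrict such mixing by repeatedly adding the correlations of Popescu and Rohrlich (1994) between shares that belong to different members. Any mixing that remains possible turns out to release a set from the knot.

The resulting distinctions need not be faint, and they do not depend on zero probabilities or on arrows that do nothing.

**Theorem 3** *Let $\mathcal F$ satisfy the conditions of Theorem 1 and let $0<\varepsilon<1/2$. There is a model $M$ with $\mathcal F(M)=\mathcal F$ and a strictly positive response table such that:*

*(a) for each $G\in\mathcal F$, this table is produced by a model over $G$ in which every arrow is a direct cause relative to $V\cup\{u\}$;*

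*(b) there is a test, based on one outcome of one uniformly random shift, that $M$ passes with probability at least $1-\varepsilon$ and that every model over a graph outside $\mathcal F$ passes with probability at most $\varepsilon$.*

## 6. Surgical Interventions

For binary variables, Lemmas 1 and 2 show that splicing preserves surgical fit. With one four-valued variable this can fail. Let $x,w,z$ be bits, where $x$ and $w$ have natural value $0$. Let $y=(y_1,y_2)=(u_1,u_2\oplus x)$ for independent fair coins $u_1,u_2$. Consider two equations for $z$:

$$z=u_1\oplus w\,(y_2\oplus u_2)\qquad\text{and}\qquad z=u_1\oplus wx .$$

If $y$ is left alone they give the same outcome, and if $y$ is set they both make the natural value of $z$ a fair coin. So the graphs $x\to y\to z\leftarrow w$ and $y\leftarrow x\to z\leftarrow w$ both fit surgically.

Their splice along $\{y\}$ has only the arrows $x\to y$ and $w\to z$. It does not fit surgically. Setting $x$ and $w$ always gives $y_1\oplus z=xw$, and $xw$ is not the sum modulo 2 of a function of $x$ and a function of $w$. (A shift that flips $y_2$ while $w=1$ separates the two models, as Lemma 2 requires.)

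The failure comes from a variable that relays information in a code which surgery destroys. When there are no intermediate variables, our criterion is unchanged.

**Theorem 4** *Let $V$ be divided into treatments $I$ and outcomes $O$, and let all arrows of $H$ and of the members of $\mathcal G$ run from $I$ to $O$. Then the following are equivalent: $H$ surgically fits every model that all members of $\mathcal G$ surgically fit; there is no knot for $(\mathcal G,H)$.*

We do not have a characterization of surgical fit for arbitrary graphs. We can show, however, that whatever laws it obeys leave a great deal of freedom. Take three new variables $w,x,y$. For a graph $G$ on $V$, let $G^+$ consist of $G$, an arrow from each member of $V$ to $w$, and the separate arrow $x\to y$.

**Theorem 5** *Let $\mathcal U$ be any nonempty set of graphs on $V$ that contains every graph containing one of its members. There is a model $M$ on $V\cup\{w,x,y\}$ such that, for every graph $G$ on $V$,*

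$$G\in\mathcal U\iff G^+\text{ fits }M\iff G^+\text{ fits }M\text{ surgically}.$$

Given the auxiliary arrows, all that the experiments say about the graph on $V$ may thus be that it is connected, or that it contains a directed path through all its variables, or that it has at least seventeen arrows.

## 7. Implications for Discovery and for Bell Experiments

If every arrow of the true graph passes Woodward's test, the true graph is the least one that fits. Our examples therefore all involve failures of faithfulness, as Eberhardt's does. The theorems describe what is left when that assumption is given up.

A discovery procedure that deletes arrows while preserving fit can then reach different results depending on the order of deletion. Nor can it always summarize the alternatives briefly. By Theorem 5 there are at least $2^{2^{n^2/2-O(n)}}$ sets of the form $\mathcal F(M)$ on $n$ variables, so some need exponentially long descriptions.

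The same count shows that large value sets cannot be avoided in Theorem 1. Some sets $\mathcal F$ require a variable with at least $2^{n/12-O(1)}$ values (Appendix D). Our construction uses far more than this.

Theorem 2 also applies to Bell experiments, in which each of $N$ parties has an input $x_i$ and an output $y_i$. A distribution of outputs given inputs is *nonsignalling* if, for each $i$, the joint distribution of the outputs other than $y_i$ does not depend on $x_i$. Chaves et al. (2017) say that a graph $G$ from inputs to outputs *nonsignalling implies* another such graph $H$ if $H$ can produce every nonsignalling distribution that $G$ can. They work out the resulting hierarchy in detail for three parties.

Let $S_i$ be the graph in which $x_i$ points to $y_i$ alone and every other input points to all outputs. A distribution is nonsignalling exactly when every $S_i$ can produce it: draw the other outputs first, and then draw $y_i$ conditionally on them. Such a distribution can be regarded as a model whose inputs have constant natural values, and for these graphs the models of Appendix B have that form. Hence, for any number of parties, $G$ nonsignalling implies $H$ over all finite value sets if and only if there is no knot for $(\{G,S_1,\dots,S_N\},H)$. This concerns individual graphs. Chaves et al. also consider mixtures over permutations of the parties, which we do not treat.

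## 8. Conclusion

The advice to omit arrows that make no experimental difference does not in general select a graph, even when soft interventions on natural values are allowed. For finite acyclic models with unrestricted confounding, we have characterized what those interventions do select: a set of graphs closed under adding arrows and under splicing, and otherwise arbitrary. An interventionist who admits only these experiments, and who wants the direct causes to form a graph that accounts for them, needs a further assumption or a way to choose within that set. The corresponding characterization remains open for surgical interventions on arbitrary graphs, and for variables with a fixed number of values.

## Appendix A. Response Tables and Splices

**Proof of Lemma 1.** The outcome of $\phi$ is $s$ exactly when $\phi(f(s,u))=s$, so its probability is $\sum_{a:\phi(a)=s}Q(a\mid s)$. For the shift by $c$ this is $Q(s-c\mid s)$. The first three conditions are therefore equivalent.

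Let $\mathrm{Ag}(s)=\{j:f_j(s,u)=s_j\}$. If the variables outside $B$ are set to their values in $s$ and the rest are left alone, the outcome is $s$ with probability $p(B\subseteq\mathrm{Ag}(s))$. Inclusion–exclusion gives the following fact.

> (∗) Two models agree under all surgical interventions if and only if, for every $s$, they give $\mathrm{Ag}(s)$ the same distribution.

For binary variables, $s$ and $\mathrm{Ag}(s)$ determine $f(s,u)$. ∎

**Proof of Lemma 2.** Let $(f,u)$ and $(f',u')$ be models over $G$ and $G'$ with the same table $Q$. Put $A=V\setminus E$ and $B=V\setminus D$. No member of $B$ has a $G'$-parent in $E$, so $f'_B$ depends on $s$ only through $s_A$. Hence so does the marginal $Q(a_B\mid s)$.

Fix values $e$ for the variables in $E$. For each pair $(s_A,a_B)$ with $Q(a_B\mid s)>0$, let $u'[s_A,a_B]$ be a draw from the distribution of $u'$ given $f'_B(s_A,u')=a_B$. Take these draws independent of each other and of $u$. Together with $u$ they form the unobserved variable of a new model:

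$$g_B(s)=f_B\big((s_A,e),u\big),\qquad g_D(s)=f'_D\big(s,\;u'[s_A,g_B(s)]\big).$$

For $j\in B$, the function $g_j$ depends only on the variables in $\mathrm{pa}_G(j)\cap A$. For $j\in D$, it depends only on those in $A\cup\mathrm{pa}_{G'}(j)$. These are the parents of $j$ in the splice. Moreover $g_B(s)$ has distribution $Q(a_B\mid s)$, and given $g_B(s)=a_B$, the vector $g_D(s)$ has distribution $Q(a_D\mid a_B,s)$. So the new model has table $Q$. ∎

This proves that (b) implies (a) in Theorem 2.

**Proof that (c) implies (b).** Put $W_0=\emptyset$. As long as $W_{r-1}\ne V$, choose $G_r\in\mathcal G$ that releases a set $E_r$ from $V\setminus W_{r-1}$, and put $W_r=W_{r-1}\cup E_r$. We construct, with $r-1$ splices, a graph $F_r$ such that

$$\mathrm{ch}_{F_r}(i)\subseteq \mathrm{ch}_H(k)\qquad\text{for all } i\in W_r\text{ and all }k\in\{i\}\cup(V\setminus W_r).\tag{2}$$

Take $F_1=G_1$. Given $F_r$ with $W_r\neq V$, let $D=\mathrm{ch}_{F_r}(W_r)$. By (2), $D\subseteq\mathrm{ch}_H(k)$ for every $k\notin W_r$. Since $k\notin\mathrm{ch}_H(k)$, it follows that $D\subseteq W_r$. So we may let $F_{r+1}$ be the splice of $G_{r+1}$ with $F_r$ along $W_r$.

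The members of $W_r$ keep their children and still satisfy (2). A member $i$ of $E_{r+1}$ has the children $\mathrm{ch}_{G_{r+1}}(i)\cup D$, and satisfies (2) by (1) and the inclusion just shown for $D$. After at most $n$ steps $W_r=V$, and then (2) says that $H$ contains $F_r$. ∎

**The algorithm.** To find a set that $G$ releases from $K$, start with $E=K$ and repeatedly delete any $i$ that violates (1) for the current $E$. Suppose that $G$ releases $E'$ and that $E'\subseteq E$. Then no member of $E'$ violates (1), because $K\setminus E\subseteq K\setminus E'$. So the procedure ends with a nonempty set whenever $G$ releases any set. Using it to choose the sets $E_r$ above, we either stop at a knot or obtain the splices, in polynomial time.

## Appendix B. Models from Knots

Say that a table $Q$ *excludes* $H$ if there is no map $h:X\to X$ such that each $h_j$ depends only on the $H$-parents of $j$ and $Q(h(s)\mid s)>0$ for all $s$. An excluded graph does not fit, since any value of $u$ with positive probability in a model over $H$ with table $Q$ would supply such a map. The next proposition therefore shows that (a) implies (c), and completes the proof of Theorem 2.

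**Proposition 1** *If there is a knot for $(\mathcal G,H)$, then there is a table that every member of $\mathcal G$ fits and that excludes $H$.*

We need a form of the cube lemma of Shelah (1988). An *edge* of the grid $\{1,\dots,N\}^p$ is a pair of points that differ in exactly one coordinate, called its *direction*. A *box* is a product of $p$ two-element sets.

**Lemma 3** *For all $p$ and $c$ there is an $N\ge2$ with the following property. Whenever the points and edges of $\{1,\dots,N\}^p$ are coloured with $c$ colours, there is a box in which all points have the same colour and any two edges of the same direction have the same colour.*

*Proof.* The case $p=0$ is trivial. Let $N'$ work for dimension $p-1$ and $c^2$ colours. Take $N\ge N'$ larger than the number of ways to colour the points and edges of $Y=\{1,\dots,N'\}^{p-1}$ with $c$ colours. Then two layers $Y\times\{q\}$ and $Y\times\{q'\}$ are coloured identically.

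Give each edge of $Y$ its colour in these layers. Give each point $y\in Y$ the pair consisting of its colour in these layers and the colour of the edge from $(y,q)$ to $(y,q')$. The product of a suitable box for this colouring with $\{q,q'\}$ is as required. ∎

**Proof of Proposition 1.** Let $\mathcal G=\{G_1,\dots,G_m\}$ and let $K$ be a knot. Every $i\in K$ has a child in every $G_t$, since otherwise $G_t$ would release $\{i\}$. Put $L=mn^2+1$, and take $N$ from Lemma 3 for dimension $|K|$ and $2^{mn(L+1)}$ colours.

*Step 1: the table.* A *register* is a pair $\sigma=(t,i)$ with $1\le t\le m$ and $i\in K$. We call $t$ its *owner*. Given $d\in\mathbb Z_N^K$, we fill the registers at random in stages $0,\dots,L$. Write $b^r_\sigma$ for the entire content of $\sigma$ after stage $r$.

At stage $0$, independently for each $i\in K$, choose elements of $\mathbb Z_N$ uniformly subject to

$$b^0_{1,i}+\dots+b^0_{m,i}=d_i .\tag{3}$$

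At stage $r+1$, consider every two registers $\sigma,\tau$ with different owners and every pair $(\xi,\eta)$ of possible contents of them after stage $r$. For each such choice, independently, append a bit $\alpha$ to $\sigma$ and a bit $\beta$ to $\tau$, uniformly subject to

$$\alpha\oplus\beta=\mathbf 1[b^r_\sigma=\xi]\cdot\mathbf 1[b^r_\tau=\eta].\tag{4}$$

The positions of these bits are fixed in advance. Equation (4) is a Popescu–Rohrlich correlation. Sharing products in this way is also standard in secure computation (Beaver, 1991).

A value of the variable $j$ has two parts. Its *dial* is an element of $\mathbb Z_N$. Its *display* lists a content for each register $(t,i)$ with $j\in\mathrm{ch}_{G_t}(i)$. Every register is thus displayed by at least one variable. To draw $a$ from $Q(\cdot\mid s)$, read the dials $d$ of the members of $K$ from $s$ and fill the registers. Then give each $a_j$ the resulting display and the dial $0$.

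*Step 2: each $G_t$ fits.* We carry out the filling so that the registers not owned by $t$ are functions of $u$ alone, while $(t,i)$ is a function of $u$ and $d_i$.

At stage $0$, let $u$ supply independent uniform entries for the registers not owned by $t$, and solve (3) for the remaining ones. In each instance of (4), at least one of the two registers is not owned by $t$. Let $u$ supply a fresh fair bit for that register, and solve (4) for the other bit. This gives the required distribution and preserves the stated dependence.

Now $j$ depends on $d_i$ only if it displays $(t,i)$, that is, only if $i\to j$ is an arrow of $G_t$. So we have a model over $G_t$ with table $Q$.

*Step 3: a homogeneous box.* Suppose that $Q$ does not exclude $H$, and let $h$ be a map that shows this. Vary the dials $d\in\mathbb Z_N^K$ and keep all other parts of $s$ fixed. Since $Q(h(s)\mid s)>0$, all displayed copies of a register agree. We obtain functions $b^r_\sigma(d)$ that satisfy (3) and (4). If a register depends on $d_k$, then so does every variable that displays it. Hence

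$$b^r_{t,i}\text{ depends on }d_k\quad\Longrightarrow\quad \mathrm{ch}_{G_t}(i)\subseteq\mathrm{ch}_H(k).\tag{5}$$

Colour each edge $\{d,d'\}$ of $\mathbb Z_N^K$ by the set of pairs $(\sigma,r)$ for which $b^r_\sigma(d)\neq b^r_\sigma(d')$. Give all points one colour, and take a box from Lemma 3. For each $\sigma$ and $r$ there is then a set $R^r_\sigma\subseteq K$ such that $b^r_\sigma$ changes along every edge of the box with direction in $R^r_\sigma$, and along no other edge of the box.

Contents are only ever extended, so $R^r_\sigma\subseteq R^{r+1}_\sigma$. Also $\sum_\sigma|R^r_\sigma|\le mn^2<L$. Thus there is an $r<L$ with $R^r_\sigma=R^{r+1}_\sigma$ for all $\sigma$. Fix this $r$ and call these sets $R_\sigma$.

*Step 4: if $\sigma$ and $\tau$ have different owners, then one of $R_\sigma,R_\tau$ contains the other.* Otherwise take $i\in R_\sigma\setminus R_\tau$ and $k\in R_\tau\setminus R_\sigma$, and a square face of the box with directions $i$ and $k$. On this square, $b^{r+1}_\sigma$ depends only on $d_i$ and $b^{r+1}_\tau$ only on $d_k$. Each of $b^r_\sigma$ and $b^r_\tau$ takes two different values there.

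Let $(\xi,\eta)$ be the value of $(b^r_\sigma,b^r_\tau)$ at one corner, and sum the corresponding equation (4) over the four corners, modulo 2. Each term on the left occurs twice, so the left side sums to $0$. The right side is $1$ at exactly one corner. This contradiction is the parity argument underlying the inequality of Clauser et al. (1969).

*Step 5: a released set.* By (3), each $i\in K$ has an owner $t(i)$ with $i\in R_{t(i),i}$. Abbreviate this set to $R_i$. Join $i$ and $k$ when neither of $R_i,R_k$ contains the other. Choose $i_0$ with $R_{i_0}$ maximal under inclusion, and let $E$ be its connected component. By Step 4, $t(i)$ has a single value $t$ on $E$.

Let $k\in K\setminus E$. Then $R_k$ is comparable with $R_i$ for every $i\in E$, and maximality gives $R_k\subseteq R_{i_0}$. Suppose that $R_k\subseteq R_i$ for some $i\in E$, and that $i'$ is joined to $i$. We cannot have $R_{i'}\subseteq R_k$, since that would give $R_{i'}\subseteq R_i$. So $R_k\subseteq R_{i'}$. By connectedness, $k\in R_k\subseteq R_i$ for all $i\in E$.

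Consequently, for every $i\in E$, the register $(t,i)$ depends on $d_k$ for each $k\in\{i\}\cup(K\setminus E)$. By (5), $G_t$ releases $E$ from $K$. This contradicts the assumption that $K$ is a knot. ∎

**Proof of Theorem 1.** The conditions are necessary by the definitions and Lemma 2. Conversely, let $\mathcal F$ satisfy them. If $\mathcal F$ contains all graphs, take binary variables with constant natural values.

Otherwise let $H\notin\mathcal F$. Condition (b) of Theorem 2 fails for $\mathcal G=\mathcal F$, so there is a knot. Proposition 1 gives a table $Q_H$ that every member of $\mathcal F$ fits and that excludes $H$.

Let $Q$ be the product of these tables. That is, each variable has one component for each $H\notin\mathcal F$, and the components respond independently. Every member of $\mathcal F$ fits $Q$. Also $Q$ excludes every $H\notin\mathcal F$, since a map $h$ for $Q$ would give one for $Q_H$ if we fixed the other components of $s$ and discarded the other components of $h(s)$. ∎

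## Appendix C. A Single Trial

We use the density Hales–Jewett theorem (Furstenberg and Katznelson, 1991). For every finite set $X$ and every $\varepsilon>0$ there is an $\ell$ such that every subset of $X^\ell$ of density at least $\varepsilon$ contains a *line*. A line is a set $\{z(s):s\in X\}$, where $z(s)$ has the entry $s$ in a fixed nonempty set of positions and fixed entries elsewhere. We apply it as Verbitsky (1996) did to repeated games.

**Proof of Theorem 3.** Let $Q$ be the table from the proof of Theorem 1, let $\ell$ be as above, and let $Q^\ell$ be the product of $\ell$ copies of $Q$. Let $M$ have the table obtained by mixing $Q^\ell$, with weight $1-\varepsilon$, and the uniform table, with weight $\varepsilon$.

For $G\in\mathcal F$, the uniform table is produced by

$$f_j=u_j+\mathbf 1\big[s_i=0\text{ for all }i\in\mathrm{pa}_G(j)\big],$$

with independent uniform $u_j$ and addition modulo the number of values of $j$. Let a further component of $u$ choose between this model and a model over $G$ for $Q^\ell$. Every variable has at least two values, so $f_j$ depends on each parent for some value of $u$. This proves (a).

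For (b), apply a uniformly random shift $c$ and observe the outcome $s$. Declare a pass if $Q^\ell(s-c\mid s)>0$. In any model, and for each $u$, the map from $c$ to $s$ is a bijection, with inverse $c=s-f(s,u)$. So $s$ is uniform and independent of $u$, and $s-c=f(s,u)$. Hence $M$ passes with probability at least $1-\varepsilon$.

Suppose that a model over $H\notin\mathcal F$ passes with probability greater than $\varepsilon$. For some $u$, the passing outcomes then contain a line $\{z(s)\}$. Let $h(s)$ be the entry of $f(z(s),u)$ at one of the positions that carry $s$. Each $h_j$ depends only on the $H$-parents of $j$, and $Q(h(s)\mid s)>0$ for all $s$. This is impossible because $Q$ excludes $H$, and (b) follows. Since $\varepsilon<1/2$, parts (a) and (b) together give $\mathcal F(M)=\mathcal F$. ∎

## Appendix D. Surgical Fit

**Proof of Theorem 4.** Suppose first that there is a knot. In the table of Proposition 1, all registers are displayed by members of $O$, and $K\subseteq I$. Steps 3–5 use only the displays of $O$ as functions of the settings of $I$. For a fixed $u$ these are outcomes of surgical interventions on $I$. So the same argument shows that $H$ does not fit surgically.

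Now suppose that there is no knot. We may assume $O\neq\emptyset$, and take $E_1=O$ in Appendix A. Each $F_r$ is contained in $G_r\cup H$, so its arrows run from $I$ to $O$. It is therefore enough to show that surgical fit is preserved when two such graphs $G,G'$ are spliced along a set $E\supseteq O$.

Let $(f,u)$ and $(f',u')$ be models over $G$ and $G'$ that agree surgically. Put $A=V\setminus E\subseteq I$ and $J=E\setminus D$. In the first model, let $Z(s_A)$ be the pair consisting of the set $\{i\in A:f_i(u)=s_i\}$ and the values that $J$ takes when $A$ alone is set to $s_A$. Define $Z'(s_A)$ likewise in the second model.

For $B\subseteq A$, consider the probability that the first entry contains $B$ and the second equals $a_J$. It is the probability of observing $s_B$ and $a_J$ when $A\setminus B$ is set to $s_{A\setminus B}$. By inclusion–exclusion, $Z(s_A)$ and $Z'(s_A)$ have the same distribution.

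Define a new model as follows. The members of $A$ keep the natural values $f_i(u)$. The members of $J$ take their values in $Z(s_A)$. The members of $D$ take the values $f'_D(s,u'')$, where $u''$ is drawn from the distribution of $u'$ given that $Z'(s_A)$ equals the realized value of $Z(s_A)$. As in Lemma 2, all these draws are made in advance, and the result is a model over the splice.

The vector $f'_J(s,u')$ does not depend on $s_E$, so it is the second entry of $Z'(s_A)$. Hence, for each $s$, the set $\mathrm{Ag}(s)\cap A$ and the natural values of $E$ have the same joint distribution in the new model as in the second. By (∗) the two agree surgically. ∎

**Proof of Theorem 5.** Let $\mathcal U=\{G_1,\dots,G_m\}$. Each variable $i$ again has a display and a dial $d_i$. The dial is now a bit, with natural value $0$, and all arithmetic is modulo 2.

The variable $y$ displays bits $\beta_1,\dots,\beta_m$. For each $t$ and each arrow $e=(i\to j)$ of $G_t$ there are three further bits: $j$ displays $\gamma_{t,e}$, $w$ displays $\alpha_{t,e}$, and $y$ displays $\delta_{t,e}$. Given the dials, the natural values of all these bits are uniform subject to

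$$\sum_t\beta_t=d_x,\qquad \alpha_{t,e}+\delta_{t,e}=d_i\beta_t+d_x\gamma_{t,e}.\tag{6}$$

To see that $G_r^+$ fits, let $c_t=\mathbf 1[t=r]$. Let $u$ consist of bits $\lambda_t,\mu_{t,e},\nu_{t,e}$, uniform subject to $\sum_t\lambda_t=0$, and put

$$\begin{aligned}\beta_t&=\lambda_t+c_td_x, &\gamma_{t,e}&=\mu_{t,e}+c_td_i,\\ \alpha_{t,e}&=\nu_{t,e}+\lambda_td_i, &\delta_{t,e}&=\nu_{t,e}+\mu_{t,e}d_x.\end{aligned}$$

This is a model over $G_r^+$. For fixed dials it maps the values of $u$ bijectively onto the solutions of (6), so it has the required table.

Now let $H\notin\mathcal U$, and suppose that a model over $H^+$ agrees surgically with this one. Fix a value of its unobserved variable that has positive probability. Below, setting a variable to $0$ or $1$ means giving it that dial and an all-zero display.

Since $x$ is the only parent of $y$, the bits $\beta_t$ are functions of the setting $d_x$. By the first equation in (6), there is a $t$ with $\beta_t(0)\ne\beta_t(1)$. Since $H\notin\mathcal U$, some arrow $e=(i\to j)$ of $G_t$ is missing from $H$.

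Consider the four surgical interventions that set each of $i$ and $x$ to $0$ or $1$, set the members of $V\setminus\{i,j\}$ to $0$, and leave $j,w,y$ alone. The variable $j$ has the same value in all four. Hence the value of $w$ depends only on $d_i$, while that of $y$ depends only on $d_x$. All four outcomes must satisfy the second equation in (6) for this $t$ and $e$. Summing it over them gives $0=\beta_t(0)+\beta_t(1)$, a contradiction. Since fit implies surgical fit, the theorem follows. ∎

**The counts in Section 7.** Fix an order on $n-3$ variables and put $p=\binom{n-3}2$. At least $2^p/(p+1)$ graphs respect the order and have exactly $\lfloor p/2\rfloor$ arrows. Distinct nonempty sets of these generate distinct families $\mathcal U$. So Theorem 5 gives at least $2^{2^{n^2/2-O(n)}}$ sets $\mathcal F(M)$ on $n$ variables.

Suppose that every variable has at most $q\ge2$ values. For each of the $q^n$ choices of their sizes, a table is a point of $\mathbb R^k$ with $k\le q^{2n}$. The tables that a given graph fits form the convex hull of some 0–1 points. This hull is a union of faces of full-dimensional simplices with 0–1 vertices. Thus $\mathcal F(M)$ is determined by the position of the table relative to the at most $2^{k^2}$ hyperplanes spanned by 0–1 points.

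An arrangement of $h$ hyperplanes in $\mathbb R^k$ has at most $(2h+1)^k$ faces, so at most $2^{O(q^{6n})}$ sets $\mathcal F(M)$ arise. To obtain all the sets counted above we therefore need $q\ge2^{n/12-O(1)}$.
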